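# How Much Can Known Classes Help Discover Unknown Ones? Sharp Bounds Through Second-Order Spectral Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Novel class discovery (NCD) asks a learner to group unlabeled data into unseen classes with the aid of labeled data from other classes. Sun, Shi, Liang and Li (2023) bound the linear probing error of a spectral representation by a coverage term plus a remainder that is linear in the error $\epsilon$ of averaging the labeled data. We prove a bound with a remainder of order $\epsilon^4$, which also allows known classes to be kept apart. A family of augmentation graphs shows that this remainder is optimal jointly in $\epsilon$, the spectral gap and the size of the probe. The same family shows that the earlier bound, which omits the probe size, cannot hold with an absolute constant. We then remove averaging and eigengap assumptions altogether, giving upper and lower bounds on the regularized residual through an explicit formula in the connections between known and novel data.

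## 1. Introduction

A model deployed in the open world meets classes that nobody has labeled. NCD (Han et al., 2019) tries to recover them by learning one representation from labeled known classes and unlabeled novel ones. The outcome depends on which known classes are supplied, and a theory of NCD should predict that dependence.

Sun, Shi, Liang and Li (2023), henceforth SSLL, introduced a framework for this purpose. Their representation consists of the top $k$ eigenvectors of a normalized adjacency matrix $\dot A$, with eigenvalues $\sigma_i$. Their Theorem 5.5 expresses the regression residual through the remaining eigenvectors. Building on it, their main Theorem 5.6 states that the linear probing error satisfies

$$
\mathcal E(f)\lesssim \frac{2N_u}{|\mathcal Y_u|}\left(\sum_i \mathfrak T(\vec y_i)\big(1-\kappa(\vec y_i)^2\big)+\frac{\|\dot A-\bar A\|}{\sigma_k-\sigma_{k+1}}\right). \tag{1}
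$$

Here $\bar A$ averages all labeled vertices, $\mathfrak T$ is an *ignorance degree*, and $\kappa$ is the *coverage* supplied by the known classes.

Three issues remain. The remainder is large as soon as two known classes are well separated. Its correct order is unknown. And the accompanying estimate of $\kappa$ rests on approximations with no explicit error bound. We therefore ask:

> ***How accurately do the connections between known and novel data determine the discovery error?***

Our **main contributions** are:

1. We reduce the remainder from first to **fourth order**, for any number of known classes and without class balance (Theorem 5.3 and Corollary 5.4).
2. We prove that the new remainder is **optimal** for the classification error itself, and that (1) is missing a necessary factor (Theorem 5.2).
3. We give a rigorous two-sided formula for the coverage term (Theorem 5.5), and a version that needs **no averaging and no eigengap** (Theorem 5.6).

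## 2. Related Work

**Novel class discovery.** Chi et al. (2022) study when NCD is solvable, and Li et al. (2022) study the choice of labeled set empirically. SSLL is the closest work. We take from it the graph, the reduction to regression, and the notions of ignorance and coverage. Later work analyzes the effect of adding labels on a K-means measure (Sun, Shi and Li, 2023) and on out-of-distribution detection (Du et al., 2024). We know of no earlier improvement of (1).

**Spectral perturbation theory.** The remainder in (1) comes from the theorem of Davis and Kahan (1970). It is classical that Ritz vectors are accurate to second order in certain components (Knyazev, 1997; Nakatsukasa, 2020), and that applying the operator once improves them (Sloan, 1976). Theorem 5.3 uses Sloan's device. Our observation is that in NCD this correction leaves the unlabeled features unchanged.

The transfer features of Section 5.3 are first-order terms in the usual expansion of invariant subspaces (Stewart, 1973). Similar resolvents occur in label propagation (Zhu et al., 2003) and in SSLL's appendix. Our contribution is to bound the error relative to these possibly tiny features, and to obtain a second-order bound without a gap. The use of unitary groups for subspace estimates goes back to Bhatia, Davis and McIntosh (1983).

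**Theory of contrastive learning.** HaoChen et al. (2021; 2022) bound the probing error of spectral representations when the target classes form sparse cuts. Cui et al. (2023) add weak supervision on those classes. Our bounds do not require the novel classes to form sparse cuts.

## 3. Setup

**Data setup.** Labeled images of known class $i\in\mathcal Y_l$ follow a distribution $\mathcal P_{l_i}$, and unlabeled images follow $\mathcal P_u$. An image $\bar x$ yields the view $x$ with probability $\mathcal T(x|\bar x)$. The set $\mathcal X$ of $N$ views is divided into a labeled part $\mathcal X_l$ and an unlabeled part $\mathcal X_u$, of sizes $N_l$ and $N_u$.

**Learning goal.** Each $x\in\mathcal X_u$ has a hidden novel class in $\mathcal Y_u$. We write $\vec y_i\in\{0,1\}^{N_u}$ for the indicator of class $i$, and $\mathbf Y$ for the matrix with these columns. The representation should make the novel classes linearly separable.

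Vectors in $\mathbb R^N$ are written $v=(v_l,v_u)$. Unmarked norms are Euclidean or spectral, and $\operatorname{col}$ denotes column space.

## 4. Spectral Contrastive Learning for Novel Class Discovery

We recall SSLL's construction. Put $\ell_i=\mathbb E_{\bar x\sim\mathcal P_{l_i}}\mathcal T(\cdot|\bar x)$. For $\alpha,\beta>0$, the adjacency matrix is

$$
A=\alpha\sum_{i\in\mathcal Y_l}\ell_i\ell_i^\top+\beta\,\mathbb E_{\bar x\sim\mathcal P_u}\mathcal T(\cdot|\bar x)\mathcal T(\cdot|\bar x)^\top. \tag{2}
$$

Let $w_x>0$ be its row sums and $D=\operatorname{diag}(w_x)$. The normalized matrix

$$
\dot A=D^{-1/2}AD^{-1/2}=\begin{bmatrix}A_{ll}&A_{ul}^\top\\A_{ul}&A_{uu}\end{bmatrix}
$$

has eigenvalues $1=\sigma_1\ge\dots\ge\sigma_N\ge0$. Fix $k<N$ with $\sigma_k>0$.

Up to an additive constant, the NCD Spectral Contrastive Loss of $f:\mathcal X\to\mathbb R^k$ equals $\|\dot A-FF^\top\|_F^2$, where $F$ has rows $\sqrt{w_x}f(x)^\top$ (SSLL, Theorem 4.1). Throughout, $f$ is any minimizer. Thus $\operatorname{col}F=\operatorname{col}V^*$ for an orthonormal matrix $V^*$ of top-$k$ eigenvectors. The remaining eigenvectors form $V^\flat$. The labeled rows of these matrices are $L^*,L^\flat$, and the unlabeled rows are $U^*,U^\flat$.

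## 5. Theoretical Analysis

Section 5.1 defines the quantities in the bounds. Section 5.2 presents an example that limits what any such bound can achieve, and Section 5.3 attains that limit. Proofs are in the appendix.

### 5.1. Theoretical Setup

**Linear probing evaluation.** Let $\mathcal E(f)$ be the least number of points of $\mathcal X_u$ misclassified by a rule $x\mapsto\operatorname{argmax}_i(f(x)^\top\mathbf M)_i$. Ties are broken in a fixed order. Define

$$
\mathcal R(U,\vec y)=\min_\mu\|\vec y-U\mu\|^2,\qquad \mathcal R(U)=\sum_i\mathcal R(U,\vec y_i).
$$

**Lemma 5.1** (SSLL, Lemma 5.1). $\mathcal E(f)\le2\mathcal R(U^*)$.

**Summaries of the labeled data.** A *summary* is an orthogonal projector $P$ whose range contains all vectors supported on $\mathcal X_u$. Set

$$
P^\perp=I-P,\qquad \bar A=P\dot AP,\qquad \epsilon=\|P^\perp\dot A\|.
$$

Since $\dot A-\bar A=P^\perp\dot A+P\dot AP^\perp$, we have $\epsilon\le\|\dot A-\bar A\|\le2\epsilon$. Two summaries matter most:

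- $P_{\rm avg}$ replaces all labeled coordinates by their mean. This is SSLL's choice.
- $P_{\rm cls}$ keeps one direction per known class. Its range is spanned by the unlabeled coordinates and the vectors $D^{-1/2}\ell_i$.

**Residual analysis.** Let $\bar\sigma_i$ be the eigenvalues of $\bar A$ in decreasing order. Choose $k'\le k$ with $\bar\sigma_{k'}>0$. Split the eigenvectors of $\bar A$ after the first $k'$ to obtain $\bar V^*,\bar V^\flat$ and their blocks.

The ignorance degree is $\mathfrak T(\vec y)=\|\bar U^{\flat\top}\vec y\|/\|\vec y\|$. The coverage $\kappa(\vec y)$ is the cosine of the angle between $\bar U^{\flat\top}\vec y$ and $\operatorname{col}\bar L^{\flat\top}$, taken as zero if either is zero. The argument of SSLL's Theorem 5.5 gives

$$
\mathcal R(\bar U^*,\vec y)=\min_{\zeta\in\mathbb R^{N_l}}\|\bar L^{\flat\top}\zeta+\bar U^{\flat\top}\vec y\|^2=\|\vec y\|^2\,\mathfrak T(\vec y)^2\big(1-\kappa(\vec y)^2\big). \tag{3}
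$$

For $P_{\rm avg}$ and $k'=k$, these are the quantities in (1); see their Theorem C.4. We also need

$$
\textbf{probe size}\quad \chi\triangleq\|\bar U^{*\dagger}\mathbf Y\|_F^2/N_u ,
$$

where $\dagger$ is the Moore–Penrose inverse.

### 5.2. An Illustrative Example

**Motivation and data design.** There is one known class, and there are two novel classes, red and blue. Red images are weakly connected to the labeled data. A few of them, however, connect only to atypical labeled views. Averaging hides this distinction.

Choose rational $p,\delta\in(0,1/20]$ and $t\in(0,1/2]$, and put

$$
s=\delta pt,\qquad e=\delta p(1-t^2)/(1-s).
$$

Take any $n$ that makes the following sizes positive integers. The table defines four vectors $m_r\in\mathbb R^N$ that sum to $\mathbf 1$.

| Group | Size | $m_1$ | $m_2$ | $m_3$ | $m_4$ |
|---|---|---|---|---|---|
| $S_1$: labeled, typical | $(1-s)n$ | $1-e$ | $e$ | $0$ | $0$ |
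| $S_2$: red, typical | $(1-t^2)n$ | $0$ | $1-p$ | $p$ | $0$ |
| $S_3$: blue | $n$ | $0$ | $0$ | $1$ | $0$ |
| $S_4$: red, atypical | $t^2n$ | $0$ | $0$ | $p$ | $1-p$ |
| $S_5$: labeled, atypical | $sn$ | $0$ | $0$ | $1-t$ | $t$ |

**Augmentation graph.** Let $\pi_r=\mathbf 1^\top m_r$, $\alpha=\pi_1$ and $\beta=\pi_2+\pi_3+\pi_4$. Labeled images have augmentation law $m_1/\pi_1$. For $r=2,3,4$, images in $S_r$ have augmentation law $m_r/\pi_r$, and $\mathcal P_u(S_r)=\pi_r/\beta$. All degrees in (2) then equal one, and

$$
\dot A=A=\sum_r m_rm_r^\top/\pi_r. \tag{4}
$$

**Theorem 5.2.** *For this graph, with $P=P_{\rm avg}$ and $k=k'=2$:*

*(a) $\sigma_2\ge0.98$, $\;0.7p\le\sigma_2-\sigma_3\le4p$, and $0.16\,\delta pt\le\epsilon^2\le4\,\delta pt$.*

*(b) $\mathcal R(\bar U^*)=0$ and $\frac12\delta^{-2}\le\chi\le16\delta^{-2}$.*

*(c) $\mathcal E(f)\ge t^2N_u/2$.*

**Interpretation of Theorem 5.2.** Although the coverage term vanishes, there is an absolute constant $c_0>0$ such that, throughout the family,

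$$
\mathcal E(f)\ge c_0\,\frac{\chi\,\epsilon^4}{\sigma_k^2(\sigma_k-\sigma_{k+1})^2}\,N_u. \tag{5}
$$

The free parameters $p$, $\delta$ and $t$ set the gap, the probe size and the error separately.

**Can the probe size be omitted?** Fix $p$, take $t=1/2$, and let $\delta\to0$. The novel classes are balanced, and the hypotheses of SSLL's Lemma C.6 hold for small $\delta$. The right side of (1) is $O(\sqrt\delta)N_u$, whereas $\mathcal E(f)\ge N_u/8$. Hence (1) is false if $\lesssim$ hides an absolute constant. Taking $N$ large does not help, since $n$ can be arbitrarily large.

### 5.3. Main Theory

Our first main result matches (5).

**Theorem 5.3.** *Let $P$ be any summary and let $k'\le k$. Suppose that $\sigma_{k'}>\sigma_{k+1}$ and*

$$
\xi\triangleq\frac{\epsilon^2}{\sigma_{k'}(\sigma_{k'}-\sigma_{k+1})}\le\frac14 .
$$

*Then*

$$
\sqrt{\mathcal R(U^*)}\le\min_{\mathbf M}\Big\{\|\mathbf Y-\bar U^*\mathbf M\|_F+2\xi\|\mathbf M\|_F\Big\}\le\sqrt{\mathcal R(\bar U^*)}+2\xi\sqrt{\chi N_u}. \tag{6}
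$$

*In particular,*

$$
\boxed{\;\mathcal E(f)\le4\sum_i\|\vec y_i\|^2\,\mathfrak T(\vec y_i)^2\big(1-\kappa(\vec y_i)^2\big)+\frac{16\,\chi\,\epsilon^4}{\sigma_{k'}^2(\sigma_{k'}-\sigma_{k+1})^2}\,N_u.\;} \tag{7}
$$

*Conversely, if $k'=k$, every $\mathbf M$ satisfies $\|\mathbf Y-U^*\mathbf M\|_F\ge\sqrt{\mathcal R(\bar U^*)}-\xi\|\mathbf M\|_F$.*

**Interpretation of Theorem 5.3.** In the example, $\xi\le6\delta t<1/4$. So (5) shows that the remainder in (7) is optimal up to an absolute constant. The gap need not lie between consecutive eigenvalues. When $\sigma_{k'}$ is of order one, it need only be of order $\epsilon^2$, rather than $\epsilon$.

**Comparison with (1).** Take $P=P_{\rm avg}$ and $k'=k$, and put $\xi_0=\|\dot A-\bar A\|/(\sigma_k-\sigma_{k+1})$. For $\xi_0<1/2$, the proof of SSLL's Lemma C.6 establishes

$$
\mathcal R(U^*)\le\mathcal R(\bar U^*)+2\xi_0S,\qquad S=\sum_i\|\bar y_i^*\|^2,
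$$

where $\bar y_i^*$ is an extension of $\vec y_i$ to $\mathcal X$ nearest to $\operatorname{col}\bar V^*$. That proof then replaces $S$ by about $N_u$, which is the step that fails in our example. Under the same hypothesis, (6) gives

$$
\mathcal R(U^*)\le\mathcal R(\bar U^*)+3\xi_0^2S,\qquad\text{and}\qquad \mathcal R(U^*)\le4\xi_0^4S\ \text{ at full coverage}. \tag{8}
$$

Thus (6) improves the valid form of the earlier bound over its whole range.

**Several known classes.** With $P_{\rm avg}$, the error $\|\dot A-\bar A\|$ is at least the second eigenvalue of $A_{ll}$. To see this, test on a vector orthogonal to $\mathbf 1$ in the top two-dimensional eigenspace of $A_{ll}$. Two nearly isolated known classes therefore make this error close to one. The classwise summary avoids the problem.

**Corollary 5.4.** *Let $\tau=\sup_{\bar x\in\operatorname{supp}\mathcal P_u}\mathcal T(\mathcal X_l|\bar x)$. For $P=P_{\rm cls}$ we have $\epsilon^2\le\tau$. Hence $\epsilon^4$ in (7) can be replaced by $\tau^2$, whatever the number and internal structure of the known classes.*

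**Notation for coverage.** We next express the first term of (7) through the blocks of $\dot A$. Let $(d_j,q_j)$ be orthonormal eigenpairs of $A_{uu}$, in decreasing order, with $d_0=\infty$. Given a threshold $\theta$ and pairs $(c_i,z_i)\in[\theta,\infty)\times\mathbb R^{N_l}$, define

$$
\vec y_\theta=\sum_{d_j<\theta}(q_j^\top\vec y)\,q_j,\qquad h_i=\sum_{d_j<\theta}\frac{q_j^\top A_{ul}z_i}{c_i-d_j}\,q_j. \tag{9}
$$

The vector $\vec y_\theta$ is the part of the label missed by the leading eigenvectors of $A_{uu}$. We call the $h_i$ **transfer features**, and collect them as the columns of $\Phi_\theta$.

**Theorem 5.5.** *Let $P$ be a summary. Let $Z=[z_1,\dots,z_m]$, $m\ge1$, be an orthonormal basis of the labeled part of its range, with $Z^\top A_{ll}Z=\operatorname{diag}(c_i)$. Assume $0\le r\triangleq k'-m<N_u$, and put*

$$
\theta=\min\{c_1,\dots,c_m,d_r\},\qquad\Delta=\theta-d_{r+1},\qquad\rho=\|A_{ul}Z\|/\Delta.
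$$

*If $\Delta>0$ and $\Phi_\theta$ has full column rank, then for all $\vec y$,*

$$
\Big|\sqrt{\mathcal R(\bar U^*,\vec y)}-\operatorname{dist}(\vec y_\theta,\operatorname{col}\Phi_\theta)\Big|\le5\rho^2\operatorname{cond}(\Phi_\theta)\|\vec y\|, \tag{10}
$$

*where $\operatorname{cond}$ is the ratio of the extreme singular values.*

*For $P_{\rm avg}$ we have $m=1$ and $\operatorname{cond}(\Phi_\theta)=1$. In that case let $\vec\eta_u=A_{ul}\mathbf 1/N_l$ and*

$$
\nu_j=(c_1-d_j)\frac{\vec y^\top q_j}{\vec\eta_u^\top q_j},\qquad j\ge k'.
$$

*If these numbers are defined and are all positive or all negative, then*

$$
\sqrt{\mathcal R(\bar U^*,\vec y)}\le\frac{\nu_{\max}-\nu_{\min}}{|\nu_{\max}+\nu_{\min}|}\|\vec y_\theta\|+5\rho^2\|\vec y\|. \tag{11}
$$

**Interpretation of Theorem 5.5.** Inequality (11) is a rigorous counterpart of SSLL's coverage estimate, which uses the ratios without the weights $c_1-d_j$. The weights are necessary. If $\vec y\propto\vec\eta_u$, the unweighted ratios are all equal and suggest full coverage. Yet by (10), the residual stays positive as $A_{ul}$ is scaled toward zero, provided $\vec y_\theta$ has components at two different eigenvalues.

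Our last result works directly with $\dot A$. Let $(c_i,z_i)$ in (9) now run over the orthonormal eigenpairs of $A_{ll}$ with $c_i\ge\theta$. Define

$$
\mathcal G_{\theta,\gamma}(\vec y)=\min_a\big\{\|\vec y_\theta-\Phi_\theta a\|^2+\gamma^2\|a\|^2\big\},
$$

$$
\mathcal R_\gamma(\vec y)=\min_\mu\big\{\|\vec y-U^*\mu\|^2+\gamma^2\|L^*\mu\|^2\big\}.
$$

The first quantity uses no eigenvector of the joint graph. The second controls the probing error, since Lemma 5.1 gives $\mathcal E(f)\le2\sum_i\mathcal R_\gamma(\vec y_i)$.

**Theorem 5.6.** *Consider any NCD graph with $A_{ul}\ne0$. Choose any $\Delta>0$, and set*

$$
\rho=\|A_{ul}\|/\Delta,\qquad\theta_+=\sigma_{k+1}+\Delta,\qquad\theta_-=\sigma_k-\Delta.
$$

*For all $0<\gamma\le\rho$ and $\vec y\in\mathbb R^{N_u}$,*

$$
\frac{\sqrt{\mathcal G_{\theta_-,\gamma}(\vec y)}-5\rho^2\|\vec y\|}{1+5\rho^3/\gamma}\le\sqrt{\mathcal R_\gamma(\vec y)}\le\Big(1+\frac{5\rho^3}{\gamma}\Big)\sqrt{\mathcal G_{\theta_+,\gamma}(\vec y)}+5\rho^2\|\vec y\|. \tag{12}
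$$

*The additive term in the upper bound cannot be replaced by $o(\rho^2)\|\vec y\|$.*

**Implication of Theorem 5.6.** Here $\Delta$ is a free parameter. If an eigengap exists, taking $\Delta$ to be half of it makes the two thresholds equal. With $\gamma=\rho^2$, the two sides of (12) then agree up to a factor $1+O(\rho)$ and an additive $O(\rho^2)\|\vec y\|$.

This shows *how* known classes help: each leading mode of the labeled graph adds one transfer feature. It also shows *when* they help. With a single feature $h$,

$$
\mathcal G_{\theta,\gamma}(\vec y)=\|\vec y_\theta\|^2\left(1-\cos^2(\vec y_\theta,h)\,\frac{\|h\|^2}{\|h\|^2+\gamma^2}\right).
$$

The gain depends on alignment with the missing label information. Taking $\gamma=\rho^3$, a perfectly aligned feature with $\|h\|\gg\rho^3$ removes almost all of the residual when $\rho$ is small.

The theorem also limits harm. Taking $a=0$ and $\gamma=\rho$ gives

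$$
\sqrt{\mathcal R(U^*,\vec y)}\le\|\vec y_{\theta_+}\|+10\rho^2\|\vec y\|.
$$

So weakly connected known classes can do substantial harm only by occupying dimensions and raising the cutoff $\sigma_{k+1}$.

## 6. Conclusion

We determined the optimal remainder in the spectral error bound for NCD. It is quartic in the averaging error and must include the probe size. We also reduced coverage to a regression on explicit transfer features, with bounds in both directions.

**Scope.** The results are theoretical and, like SSLL's, concern exact population minimizers. The general lower bounds concern regression residuals; only Theorem 5.2 bounds the classification error from below. Theorems 5.5 and 5.6 are informative when $\rho$ is small. We do not claim that the exponent in $\rho^3/\gamma$, or the dependence on a small $\sigma_{k'}$, is optimal.

# Appendix

## A. Auxiliary Lemmas

**Lemma A.1** (Standard Sylvester estimate). *If $G_1\preceq bI$ and $G_2\succeq aI$ are symmetric and $a>b$, then $\|X\|\le\|XG_2-G_1X\|/(a-b)$.*

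*Proof.* Take norms in $X=\int_0^\infty e^{tG_1}(XG_2-G_1X)e^{-tG_2}\,dt$. ∎

**Lemma A.2.** *For every $j$, $\bar\sigma_j\le\sigma_j$. If $\sigma_j>0$, then $\bar\sigma_j\ge\sigma_j-\epsilon^2/\sigma_j$.*

*Proof.* The matrix $\bar A$ has the same eigenvalues as $\dot A^{1/2}P\dot A^{1/2}\preceq\dot A$, which gives the first claim. Let $v$ be a unit vector in the span of the top $j$ eigenvectors of $\dot A$. Then $\dot A^{1/2}v=\dot Av'$ for some $v'$ with $\|v'\|^2\le1/\sigma_j$. Therefore

$$
v^\top\dot A^{1/2}P\dot A^{1/2}v=v^\top\dot Av-\|P^\perp\dot Av'\|^2\ge\sigma_j-\epsilon^2/\sigma_j.
$$

The min–max principle gives the second claim. ∎

## B. Proof for the Illustrative Example

We prove Theorem 5.2. Write $\mathbf 1_l,\mathbf 1_+,\mathbf 1_-$ for the indicators of the labeled, red and blue vertices. Each of these sets has size $n$. Put $\omega=1-p+\delta p\in[0.95,1]$. The table gives

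$$
\pi_1\ge0.99n,\qquad\pi_2=(1-t^2)\omega n,\qquad n\le\pi_3\le1.06n,\qquad\pi_4=t^2\omega n.
$$

Let $J$ have columns $m_r/\sqrt{\pi_r}$, so that $\dot A=JJ^\top$ and $\|J\|=1$.

**Step 1: the gap.** The matrix $K_{rr'}=m_r^\top m_{r'}/\pi_r$ is similar to $J^\top J$, so its eigenvalues are $\sigma_1,\dots,\sigma_4$. It is stochastic, tridiagonal and irreducible, with

$$
K_{12}=e,\qquad K_{21}=\frac{\delta p(1-e)}\omega,\qquad K_{23}=\frac{p(1-p)}\omega,
$$

$$
K_{43}=\frac{p(1-p)+\delta p(1-t)}\omega,\qquad K_{32}+K_{34}\le p+st.
$$

Every diagonal entry is at least $1-2p$, so Gershgorin's theorem gives $\sigma_3\ge1-4p$. The principal submatrix of $J^\top J$ on $\{2,4\}$ is $\operatorname{diag}(K_{22},K_{44})$. By interlacing, $\sigma_3\le1-0.9p$.

Let $g=\mathbf 1_l-\frac13\mathbf 1$. Then $Pg=g$, $g\perp\mathbf 1$ and $\|g\|^2=2n/3$. Moreover,

$$
g^\top(I-\bar A)g=\mathbf 1_l^\top A(\mathbf 1-\mathbf 1_l)\le\mathbf 1_l^\top(m_2+m_3+m_4)=\delta p(1-t^2+t)n\le\tfrac54\delta pn. \tag{13}
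$$

Since $\bar A\mathbf 1=\mathbf 1$, it follows that $\sigma_2\ge\bar\sigma_2\ge1-2\delta p$. This proves the eigenvalue claims in (a).

**Step 2: the averaging error.** We have $\|P^\perp m_r\|^2=s(1-s)n\,(m_r(S_1)-m_r(S_5))^2$. Hence

$$
\epsilon^2\le\|P^\perp J\|_F^2\le sn\left(\frac1{\pi_1}+\frac{e^2}{\pi_2}+\frac1{\pi_3}+\frac{t^2}{\pi_4}\right)\le4s.
$$

Since $A\mathbf 1_-=nm_3/\pi_3$, we also have $\epsilon\ge(n/\pi_3)(1-t)\sqrt{s(1-s)}\ge0.4\sqrt s$. This completes (a).

**Step 3: coverage and probe size.** Let $\mathcal S=\operatorname{span}(\mathbf 1_l,\mathbf 1_+,\mathbf 1_-)$, and let $v\in\mathcal S$ take the values $v_0,v_+,v_-$ on the three sets. Then

$$
m_2^\top v/\pi_2=m_4^\top v/\pi_4=\big((1-p)v_++\delta p\,v_0\big)/\omega.
$$

So $\bar Av=PAv$ takes the same value on $S_2$ and $S_4$, and $\mathcal S$ is $\bar A$-invariant. By (13), $\mathcal S$ contains an eigenvector $v\perp\mathbf 1$ with eigenvalue $1-\lambda$, where $0\le\lambda\le2\delta p$. As $\bar\sigma_3\le\sigma_3<1-\lambda$, we get $\operatorname{col}\bar V^*=\operatorname{span}(\mathbf 1,v)$.

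The red and blue rows of the eigenvalue equation are

$$
\lambda v_\pm=p_0(v_\pm-v_\mp)+p_\pm(v_\pm-v_0),
$$

where

$$
p_0=\frac{pn}{\pi_3}\in[0.9p,p],\qquad p_-=\frac{s(1-t)n}{\pi_3}\in\Big[0,\frac{\delta p}4\Big],
$$

$$
p_+=\frac{(1-p)\delta p}\omega+p\,p_-\in[0.9\delta p,1.1\delta p].
$$

Subtracting the two rows gives

$$
(p_+-p_-)(v_0-v_-)=(2p_0+p_+-\lambda)(v_+-v_-).
$$

The coefficient on the left lies in $[0.65\delta p,1.1\delta p]$, and the one on the right lies in $[1.6p,2.2p]$. Since $v$ is not constant, $v_+\ne v_-$, and

$$
\zeta\triangleq\frac{v_0-v_-}{v_+-v_-}\in[1/\delta,\,4/\delta].
$$

Thus $\bar U^*$ has rank two and spans both class indicators, so $\mathcal R(\bar U^*)=0$. Full rank also implies $\mathbf 1_l\notin\operatorname{col}\bar V^*$, which is the nondegeneracy hypothesis of SSLL's Lemma C.6.

The unique extensions of the class indicators in $\operatorname{col}\bar V^*$ are $\mathbf 1_++\zeta\mathbf 1_l$ and $\mathbf 1_-+(1-\zeta)\mathbf 1_l$. Since $\bar V^*$ is orthonormal,

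$$
\chi=\tfrac12\big(2+\zeta^2+(1-\zeta)^2\big)\in[\zeta^2/2,\,\zeta^2].
$$

This proves (b).

**Step 4: the classification error.** Let $K\varphi=\sigma_2\varphi$ with $\varphi\neq0$. We use the standard monotonicity argument for birth–death chains. On the differences $\varphi_r-\varphi_{r+1}$, the matrix $K$ acts as a $3\times3$ tridiagonal matrix whose row $r$ is

$$
\big(K_{r,r-1},\;1-K_{r,r+1}-K_{r+1,r},\;K_{r+1,r+2}\big).
$$

This matrix is nonnegative and irreducible, with eigenvalues $\sigma_2,\sigma_3,\sigma_4$. By Perron–Frobenius, we may choose the sign of $\varphi$ so that $\varphi_1>\varphi_2>\varphi_3>\varphi_4$.

The vector $u=\sum_r\varphi_rm_r$ satisfies $\dot Au=\sigma_2u$, and the table gives

$$
u(S_2)>u(S_3)>u(S_4).
$$

The feature $f(x)$ is an invertible linear image of $(1,u(x))$. The values of $u$ that a linear probe assigns to red therefore form an interval. Since blue lies between the two red groups, one of these three groups is entirely misclassified. Each has at least $t^2n=t^2N_u/2$ vertices, which proves (c). ∎

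## C. Additional Details for Section 5.3

### C.1. Proof of Theorem 5.3

Let $\Sigma,\Sigma^\flat,\bar\Sigma$ be the diagonal eigenvalue matrices of $V^*,V^\flat,\bar V^*$. Lemma A.2 gives

$$
\bar\sigma_{k'}\ge(1-\xi)\sigma_{k'},\qquad\bar\sigma_{k'}-\sigma_{k+1}\ge(1-\xi)(\sigma_{k'}-\sigma_{k+1}).
$$

In particular $\bar\Sigma$ is invertible, $P\bar V^*=\bar V^*$, and $P\dot A\bar V^*=\bar V^*\bar\Sigma$. Define

$$
W=\dot A\bar V^*\bar\Sigma^{-1}=\bar V^*+P^\perp\dot A\bar V^*\bar\Sigma^{-1}.
$$

The range of $P^\perp$ is supported on $\mathcal X_l$, so the unlabeled rows of $W$ are exactly $\bar U^*$. Moreover,

$$
\dot AW-W\bar\Sigma=\dot A(W-\bar V^*)=\dot AP^\perp\dot A\bar V^*\bar\Sigma^{-1},
$$

which has norm at most $\epsilon^2/\bar\sigma_{k'}$. For $X=V^{\flat\top}W$, the matrix $\Sigma^\flat X-X\bar\Sigma$ obeys the same bound. Lemma A.1 yields

$$
\|X\|\le\frac{\epsilon^2}{\bar\sigma_{k'}(\bar\sigma_{k'}-\sigma_{k+1})}\le\frac\xi{(1-\xi)^2}\le2\xi.
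$$

The unlabeled rows of $W=V^*V^{*\top}W+V^\flat X$ read $\bar U^*=U^*V^{*\top}W+U^\flat X$. For every $\mathbf M$, therefore,

$$
\sqrt{\mathcal R(U^*)}\le\|\mathbf Y-U^*V^{*\top}W\mathbf M\|_F\le\|\mathbf Y-\bar U^*\mathbf M\|_F+2\xi\|\mathbf M\|_F.
$$

Taking $\mathbf M=\bar U^{*\dagger}\mathbf Y$ completes (6). Lemma 5.1, identity (3) and $(a+b)^2\le2a^2+2b^2$ then give (7).

For the converse, take $W'=PV^*$, whose unlabeled rows are $U^*$. Then

$$
\bar AW'-W'\Sigma=-P\dot AP^\perp V^*=-P\dot AP^\perp\dot AV^*\Sigma^{-1},
$$

which has norm at most $\epsilon^2/\sigma_k$. Since $\bar\sigma_{k+1}\le\sigma_{k+1}$, Lemma A.1 gives $\|\bar V^{\flat\top}W'\|\le\xi$. Decomposing $W'$ along $\bar V^*$ and $\bar V^\flat$ as above, we obtain $\sqrt{\mathcal R(\bar U^*)}\le\|\mathbf Y-U^*\mathbf M\|_F+\xi\|\mathbf M\|_F$. ∎

**Proof of (8).** We have $\xi\le\xi_0^2<1/4$. By (3), $\|\bar V^{\flat\top}\bar y_i^*\|^2=\mathcal R(\bar U^*,\vec y_i)$. Hence $\bar V^{*\top}\bar y_i^*$ is a least-squares coefficient vector for $\vec y_i$, and its norm is at least $\|\bar U^{*\dagger}\vec y_i\|$. It follows that $S\ge\mathcal R(\bar U^*)+\chi N_u$. Squaring (6) gives

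$$
\mathcal R(U^*)-\mathcal R(\bar U^*)\le4\xi\sqrt{\mathcal R(\bar U^*)\chi N_u}+4\xi^2\chi N_u\le(2\xi+4\xi^2)S\le3\xi_0^2S.
$$

If $\mathcal R(\bar U^*)=0$, only the term $4\xi^2\chi N_u\le4\xi_0^4S$ remains. ∎

### C.2. Proof of Corollary 5.4

Let $v$ lie in the range of $P_{\rm cls}^\perp$. It is supported on $\mathcal X_l$ and orthogonal to every $D^{-1/2}\ell_i$. Using $\dot A^2\preceq\dot A$, equation (2) and Cauchy–Schwarz,

$$
\|\dot Av\|^2\le\beta\,\mathbb E_{\bar x\sim\mathcal P_u}\Big(\sum_{x\in\mathcal X_l}\frac{\mathcal T(x|\bar x)v_x}{\sqrt{w_x}}\Big)^2\le\tau\sum_x\frac{\beta\,\mathbb E_{\bar x\sim\mathcal P_u}\mathcal T(x|\bar x)}{w_x}v_x^2\le\tau\|v\|^2.
$$

The last step holds because $\beta\,\mathbb E_{\bar x\sim\mathcal P_u}\mathcal T(x|\bar x)$ is the unlabeled contribution to the degree $w_x$. ∎

### C.3. Proof of Theorem 5.5

Write $\Phi=\Phi_\theta$ and $\omega=5\rho^2\operatorname{cond}(\Phi)$. Both quantities compared in (10) lie in $[0,\|\vec y\|]$, so we may assume $\omega<1$. Then $\rho<1/2$.

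We work in the range of $P$, which contains $\bar V^*$. In the basis given by $Z$ and the unlabeled coordinates,

$$
\bar A=\begin{bmatrix}C&B^\top\\B&A_{uu}\end{bmatrix},\qquad C=\operatorname{diag}(c_i),\quad B=A_{ul}Z.
$$

Let $L$ and $U$ be the two row blocks of its eigenvectors beyond the first $k'$, and let $\Lambda$ hold their eigenvalues. Interlacing gives $\Lambda\preceq d_{r+1}I$.

Put $Q=[q_1,\dots,q_r]$ and $D_+=\operatorname{diag}(d_1,\dots,d_r)$. By (9),

$$
\Phi C-A_{uu}\Phi=(I-QQ^\top)B.
$$

Lemma A.1, applied on $(\operatorname{col}Q)^\perp$, gives $\|\Phi\|\le\rho$.

Set $X_1=U^\top Q$ and $X_2=L^\top+U^\top\Phi$. Multiply the identity $[L^\top\;U^\top]\bar A=\Lambda[L^\top\;U^\top]$ on the right by $\binom0Q$ and by $\binom I\Phi$. This gives

$$
\Lambda X_1-X_1D_+=L^\top B^\top Q,\qquad\Lambda X_2-X_2C=L^\top B^\top\Phi+X_1Q^\top B.
$$

Lemma A.1 now yields

$$
\|X_1\|\le\rho\|L\|,\qquad\|X_2\|\le\rho\big(\|L\|\|\Phi\|+\|X_1\|\big)\le2\rho^2\|L\|.
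$$

Since $\|L\|\le\|X_2\|+\|\Phi\|$ and $2\rho^2<1/2$, we get $\|L\|\le2\|\Phi\|$. Consequently $\|X_1\|\le2\rho^2$ and $\|X_2\|\le4\rho^2\|\Phi\|$.

Let $g=Qb+\Phi a$, a sum of two orthogonal terms. The distance of $(a,g)$ from $\operatorname{col}\bar V^*$ is $\|X_1b+X_2a\|$. Dropping the labeled coordinates gives

$$
\operatorname{dist}(g,\operatorname{col}\bar U^*)\le2\rho^2\|b\|+4\rho^2\operatorname{cond}(\Phi)\|\Phi a\|\le\omega\|g\|.
$$

The space $\operatorname{col}[Q\;\Phi]$ has dimension $k'$. Because $\omega<1$, it projects injectively into $\operatorname{col}\bar U^*$, which therefore also has dimension $k'$. For subspaces of equal dimension, the distance between their orthogonal projectors is the sine of the largest principal angle, here at most $\omega$. Finally, $\operatorname{dist}(\vec y,\operatorname{col}[Q\;\Phi])=\operatorname{dist}(\vec y_\theta,\operatorname{col}\Phi)$. This proves (10).

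For (11), we repeat the usual proof of the Kantorovich inequality. Replacing $\vec y$ by $-\vec y$ if necessary, assume all $\nu_j>0$. With $h=h_1/\sqrt{N_l}$ we have $q_j^\top\vec y=\nu_j\,q_j^\top h$ for $j\ge k'$. Summing $(\nu_{\max}-\nu_j)(\nu_j-\nu_{\min})(q_j^\top h)^2\ge0$ over these $j$ gives

$$
(\nu_{\max}+\nu_{\min})\,\vec y_\theta^\top h\ge\|\vec y_\theta\|^2+\nu_{\max}\nu_{\min}\|h\|^2\ge2\sqrt{\nu_{\max}\nu_{\min}}\,\|\vec y_\theta\|\|h\|.
$$

Hence $\sin\angle(\vec y_\theta,h)\le(\nu_{\max}-\nu_{\min})/(\nu_{\max}+\nu_{\min})$, and (11) follows from (10). ∎

### C.4. Proof of Theorem 5.6

Write $B=A_{ul}$. We compare $\dot A$ with the matrix in which labeled data act on unlabeled data but not conversely:

$$
A^\triangle=\begin{bmatrix}A_{ll}&0\\B&A_{uu}\end{bmatrix}.
$$

It has real eigenvalues but need not be diagonalizable. The following lemma takes the place of the Davis–Kahan theorem.

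**Lemma C.1.** *Let $\{A_1,A_2\}=\{\dot A,A^\triangle\}$, in either order. Suppose $v$ lies in an $A_1$-invariant subspace with eigenvalues at least $a$, and $g$ lies in an $A_2^\top$-invariant subspace with eigenvalues at most $a-\Delta$. Then, with $\rho=\|B\|/\Delta$,*

$$
|g^\top v|\le5\rho\,\sqrt{\|g_l\|^2+\rho^2\|g_u\|^2}\,\sqrt{\|v_u\|^2+\rho^2\|v_l\|^2}.
$$

*Proof.* Let $\Gamma$ be the product of the two square roots. For complex $t$, define

$$
\phi(t)=g^\top e^{tA_2}e^{-tA_1}v.
$$

By the spectral assumptions, $\phi$ is a finite sum of polynomials times exponentials $e^{-\lambda t}$ with real $\lambda\ge\Delta$. The only nonzero block of $A_2-A_1$ is $\pm B^\top$, so

$$
\phi'(t)=\pm\big(e^{tA_2^\top}g\big)_l^\top B^\top\big(e^{-tA_1}v\big)_u.
$$

Let $s$ be real and $G\in\{\dot A,A^\triangle,A^{\triangle\top}\}$. The diagonal blocks of $e^{\mathrm isG}$ have norm at most $1$, and its off-diagonal blocks have norm at most $|s|\|B\|$. For $\dot A$, this follows from unitarity and from Duhamel's formula relative to the block diagonal part. For $A^\triangle$, the diagonal blocks are unitary and the nonzero off-diagonal block is $\mathrm i\int_0^se^{\mathrm i(s-s')A_{uu}}Be^{\mathrm is'A_{ll}}\,ds'$. Transposition handles the third case.

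Using $\|B\|=\rho\Delta$ and Cauchy–Schwarz,

$$
|\phi'(\mathrm is)|\le\|B\|\big(\|g_l\|+|s|\Delta\rho\|g_u\|\big)\big(\|v_u\|+|s|\Delta\rho\|v_l\|\big)\le\|B\|(1+\Delta^2s^2)\Gamma.
$$

The function $e^{\Delta t}\phi'(t)/(1+\Delta t)^2$ is holomorphic near the closed right half-plane and grows at most polynomially there. On the imaginary axis its modulus is at most $\|B\|\Gamma$. By the Phragmén–Lindelöf principle (Conway, 1978, §VI.4), such a function obeys the same bound throughout the half-plane. Since $\phi(t)\to0$ as $t\to+\infty$,

$$
|g^\top v|=|\phi(0)|\le\|B\|\Gamma\int_0^\infty(1+\Delta t)^2e^{-\Delta t}\,dt=5\rho\Gamma.\qquad∎
$$

**Step 1: the invariant subspaces of $A^\triangle$.** Let $\mathcal W_\theta$ be spanned by the vectors $(z_i,h_i)$ with $c_i\ge\theta$ and $(0,q_j)$ with $d_j\ge\theta$. By (9),

$$
A^\triangle(0,q_j)=d_j(0,q_j),\qquad A^\triangle(z_i,h_i)=c_i(z_i,h_i)+\sum_{d_j\ge\theta}(q_j^\top Bz_i)(0,q_j).
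$$

So $\mathcal W_\theta$ is invariant and carries exactly the eigenvalues of $A^\triangle$ that are at least $\theta$, with multiplicity. Its orthogonal complement is $A^{\triangle\top}$-invariant and carries the eigenvalues below $\theta$.

**Step 2: both residuals are distances.** Give $\mathbb R^N$ the Hilbert norm $\|v\|_\gamma^2=\gamma^2\|v_l\|^2+\|v_u\|^2$. Let $d(\mathcal W)$ be the distance from $(0,\vec y)$ to a subspace $\mathcal W$ in this norm. From the definitions,

$$
d(\operatorname{col}V^*)^2=\mathcal R_\gamma(\vec y),\qquad d(\mathcal W_\theta)^2=\mathcal G_{\theta,\gamma}(\vec y).
$$

**Step 3: comparison.** Consider either of the pairs

$$
(\mathcal W,\mathcal W')=(\mathcal W_{\theta_+},\operatorname{col}V^*)\qquad\text{or}\qquad(\mathcal W,\mathcal W')=(\operatorname{col}V^*,\mathcal W_{\theta_-}).
$$

Lemma C.1 applies to every $v\in\mathcal W$ and every $g$ Euclidean-orthogonal to $\mathcal W'$. In the first case take $A_1=A^\triangle$ and $a=\theta_+$. In the second take $A_1=\dot A$ and $a=\sigma_k$.

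Let $v\in\mathcal W$ and $v'\in\mathcal W'$ be the nearest points to $(0,\vec y)$ in $\|\cdot\|_\gamma$, at distances $d$ and $d'$. We claim that

$$
d'\le(1+5\rho^3/\gamma)\,d+5\rho^2\|\vec y\|. \tag{14}
$$

Assume $d'>0$, and put $g=(-\gamma^2v'_l,\ \vec y-v'_u)/d'$. The normal equations show that $g$ is Euclidean-orthogonal to $\mathcal W'$. Also,

$$
\gamma^{-2}\|g_l\|^2+\|g_u\|^2=1,\qquad g^\top(0,\vec y)=g^\top\big((0,\vec y)-v'\big)=d'.
$$

By Cauchy–Schwarz,

$$
d'=g^\top\big((0,\vec y)-v\big)+g^\top v\le d+|g^\top v|.
$$

Since $\gamma\le\rho$, we have $\|g_l\|^2+\rho^2\|g_u\|^2\le\rho^2$. Since $v$ is the projection of $(0,\vec y)$ in the weighted norm, $\|v_u\|\le\|\vec y\|$. The definition of $d$ gives $\|v_l\|\le d/\gamma$. Lemma C.1 therefore yields

$$
|g^\top v|\le5\rho^2\big(\|\vec y\|+\rho d/\gamma\big).
$$

This proves (14). Its two cases are the two sides of (12).

**Step 4: sharpness.** Take one labeled vertex and two unlabeled groups of size $n$. Use construction (4) with

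$$
m_1=\tfrac12\mathbf 1_l,\qquad m_2=\tfrac12(\mathbf 1_l+\mathbf 1_+),\qquad m_3=\tfrac12\mathbf 1_++\mathbf 1_-.
$$

Then $\|B\|^2=n/(4(n+1)^2)$. As $n\to\infty$, we have $A_{ll}\to1/2$, and the two nonzero eigenvalues of $A_{uu}$ tend to $1$ and $1/3$. By Weyl's inequality, $\sigma_2\to1/2$.

Choose $k=1$, $\Delta=1/4$ and $\vec y=q_1$. For large $n$ we have $d_1\ge\theta_+$, so $\mathcal G_{\theta_+,\gamma}(\vec y)=0$.

Let $u_\pm=(\mathbf 1_+\pm\mathbf 1_-)/\sqrt{2n}$. These vectors span the range of $A_{uu}$, and $u_+$ spans $\operatorname{col}U^*$. Let $\vartheta$ be the angle between $q_1$ and $u_+$. From $A_{uu}\mathbf 1=\mathbf 1-\mathbf 1_+/(2(n+1))$ we obtain

$$
\frac1{4(n+1)}=|u_-^\top A_{uu}u_+|=(d_1-d_2)|\sin\vartheta\cos\vartheta|\le|\sin\vartheta|.
$$

Therefore $\sqrt{\mathcal R_\gamma(\vec y)}\ge|\sin\vartheta|\ge\|B\|^2=\rho^2/16$, while $\|\vec y\|=1$ and $\rho\to0$. ∎
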